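\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\title{Eikonal depth: a characterization by locality and isometric robustness in dimension two and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eikonal depth of a point is the least density-weighted length of a path joining it to the boundary of the support. This depth is local: depth differences inside a region are determined by the density there and by the depth differences on the boundary of the region. It is also isometrically robust: approximate isometries of the data change it by a factor close to one. We prove the converse. For smooth positive densities on smooth bounded domains in dimension $d\ge2$, every continuous depth which is positive inside the support, vanishes on its boundary, and has these two properties is an eikonal depth. No differential equation, differentiability or monotonicity in the density is assumed, and the statement is false for $d=1$. Adding scale invariance leaves only the multiples of the normalized eikonal depth. We also show, without assuming locality, that for $d\ge 2$ an affine invariant depth which is uniformly robust to approximate isometries is constant on every connected open set where the density is constant.
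\end{abstract}

\section{Introduction}

A statistical depth orders multivariate data from the outside in. Many depths are in use, and they are usually compared through lists of desirable properties, the best known being that of Zuo and Serfling \cite{zuo}. That list is satisfied by very different functions, so it does not say which depth to use, nor what must be given up in exchange for a further property.

Molina-Fructuoso and Murray \cite{MM} introduced the \emph{eikonal depth}, which measures the cheapest escape from a distribution when travel is charged according to the density. Two of its properties stand out. The first is locality \cite[Proposition 2.14]{MM}, on which their numerical methods rest. The second is robustness against an adversary who may move all of the data by an approximate isometry \cite[Proposition 2.15]{MM}. They showed by example that the Tukey depth lacks this robustness, and suggested that the eikonal depth plays in metric geometry the role that the Tukey depth plays in convex geometry.

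This raises two questions. Is there any other local and isometrically robust depth? And could some affine invariant depth, better chosen than Tukey's, be isometrically robust? Locality alone is a weak requirement, shared by the solutions of a large family of linear and nonlinear elliptic equations, and isometric robustness alone is easy to arrange. The purpose of this work is to show that, in dimension $d\ge2$ and in the precise senses given below, the two together force the depth to be an eikonal depth, and that affine invariance is compatible with isometric robustness only in a degenerate way.

The paper is organized as follows. Section \ref{sec:results} gives the definitions and main results, Section \ref{sec:one} treats dimension one, and Section \ref{sec:lit} reviews related work. Section \ref{sec:prop} derives basic properties of local and robust depths. Section \ref{sec:corner} contains the central argument, which concerns the behavior of the depth at corners of the support, and Section \ref{sec:ident} completes the characterization. Section \ref{sec:affine} addresses affine invariance and closes with a summary.

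\subsection{Two axioms and the main results}
\label{sec:results}

Let $\cP$ be the class of probability distributions $F$ on $\R^d$ whose density $\rho$ is smooth and positive on $\overline\Omega$ and zero elsewhere, where $\Omega$ is a bounded open set with smooth boundary. We do not require $\Omega$ to be connected. Smooth always means $C^\infty$, and $\Phi_\sharp F$ denotes the push-forward of $F$ by $\Phi$.

\begin{definition}\label{def:depth}
A \emph{depth on $\cP$} assigns to each $F\in\cP$ a continuous function $D(\cdot,F)$ on $\overline\Omega$ which is positive in $\Omega$ and zero on $\partial\Omega$. Given a continuous function $\phi:(0,\infty)\to(0,\infty)$, the \emph{$\phi$-eikonal depth} is
\[
D_{eik}(x,F)=\inf_\gamma\int_\gamma\phi(\rho)\,ds,
\]
where $\gamma$ ranges over the rectifiable curves in $\overline\Omega$ from $x$ to $\partial\Omega$.
\end{definition}

Equivalently, $D_{eik}$ is the viscosity solution of $|\nabla u|=\phi(\rho)$ with zero boundary values. As in \cite{MM}, it is called \emph{normalized} when $\phi(s)=s^{1/d}$ and \emph{unnormalized} when $\phi(s)=s$. Unlike \cite{MM}, we do not require $\phi$ to be monotone or to vanish at zero.

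\begin{definition}\label{def:local}
A depth is \emph{local} if the following holds. Let $F,\tilde F\in\cP$, and let $U\subset\Omega\cap\tilde\Omega$ be an open set on which $\rho=\tilde\rho$. If $D(\cdot,F)-D(\cdot,\tilde F)$ equals a constant $c$ on $\partial U$, then it equals $c$ on $U$.
\end{definition}

\begin{definition}\label{def:robust}
A depth is \emph{isometrically robust} if for all $M\ge1$ and $\eta>0$ there is $\e>0$ with the following property. If $F\in\cP$ satisfies $M^{-1}\le\rho\le M$ on $\Omega$, and $\Phi$ is a smooth diffeomorphism of $\R^d$ with $\|D\Phi-Q\|_\infty\le\e$ for some orthogonal matrix $Q$, then
\[
e^{-\eta}D(x,F)\le D(\Phi(x),\Phi_\sharp F)\le e^{\eta}D(x,F)\qquad\text{for all }x\in\Omega .
\]
\end{definition}

The locality property stated in \cite{MM} is the case $c=0$ of Definition \ref{def:local}. We ask it of depth differences. Definition \ref{def:robust} includes invariance under rigid motions. It is multiplicative, as in \cite{MM}, but it allows any rate of convergence, and the rate may depend on the bounds for the density.

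\begin{theorem}\label{thm:main}
Let $d\ge2$. A depth on $\cP$ is local and isometrically robust if and only if it is the $\phi$-eikonal depth for some continuous $\phi:(0,\infty)\to(0,\infty)$. The function $\phi$ is unique.
\end{theorem}

Each of the two named eikonal depths is then singled out by one more property.

\begin{corollary}\label{cor:named}
Let $d\ge2$ and let $D$ be a local and isometrically robust depth on $\cP$.
\begin{enumerate}[(1)]
\item $D$ is invariant under dilations if and only if it is a constant multiple of the normalized eikonal depth.
\item $D$ is a constant multiple of the unnormalized eikonal depth if and only if $D(\cdot,pF+(1-p)G)=pD(\cdot,F)$ on the support of $F$, whenever $0<p<1$ and $F,G\in\cP$ have disjoint supports.
\end{enumerate}
\end{corollary}

Corollary \ref{cor:unbounded} carries the characterization over to smooth positive densities on all of $\R^d$, such as Gaussian mixtures. Our second result assumes neither locality nor Definition \ref{def:depth}, so it applies to the classical depths.

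\begin{theorem}\label{thm:affine}
Let $d\ge2$, and let $\cQ$ be a class of compactly supported distributions which is closed under smooth volume preserving diffeomorphisms $\Phi$ of $\R^d$. Suppose that $D:\R^d\times\cQ\to\R$ is invariant under affine maps of determinant one, and that, among such $\Phi$,
\begin{equation}\label{eq:additive}
\sup_{x\in\R^d,\ F\in\cQ}\big|D(\Phi(x),\Phi_\sharp F)-D(x,F)\big|\to0\qquad\text{as }\|D\Phi-I\|_\infty\to0 .
\end{equation}
Then $D$ is invariant under the flow of every smooth, compactly supported, divergence free vector field. In particular, $D(\cdot,F)$ is constant on every connected open set where $F$ has constant density. If $F\in\cQ$ is the empirical distribution of $n$ distinct points, then these points all have the same depth.
\end{theorem}

One may take for $\cQ$ the members of $\cP$ with given density bounds, or the empirical distributions of $n$ distinct points. A multiplicative bound for a nonnegative $D$ gives \eqref{eq:additive} for $D/(1+D)$, so both forms of robustness are covered.

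\subsection{One dimensional case}
\label{sec:one}

The following example shows what the proof of Theorem \ref{thm:main} has to exclude.

\begin{example}\label{ex:poisson}
Let $D(\cdot,F)$ solve $-\Delta u=\rho$ in $\Omega$ with $u=0$ on $\partial\Omega$. This depth is local in every dimension, since the difference of two solutions is harmonic where the densities agree. If $d=1$, then on a component $(a,b)$ of $\Omega$
\[
D(x,F)=\int_a^b\frac{(\min(x,y)-a)(b-\max(x,y))}{b-a}\,dF(y).
\]
An approximate isometry changes each of the three lengths in this formula by a factor in $[1-\e,1+\e]$, so $D$ is isometrically robust. It is not an eikonal depth, because it is differentiable at its maximum.
\end{example}

Thus Theorem \ref{thm:main} fails on the line. In higher dimension an approximate isometry can bend a flat boundary into what is, over many scales, a corner. Solutions of Poisson's equation then vanish at a different rate, while a distance function still vanishes linearly. We will show that corners detect every departure from the eikonal equation, although we have no equation to work with.

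\subsection{Related literature}
\label{sec:lit}

Axioms for depths \cite{zuo} have mostly served as requirements to be checked for a given construction. A recent study of this kind for the halfspace depth in metric spaces is \cite{metric}. Several depths have been linked to Hamilton--Jacobi equations or curvature flows, including the Tukey depth \cite{MMtukey} and the convex peeling depth \cite{CS}. Calder and Ettehad \cite{CE} use density-weighted distances, including those with decreasing $\phi$, for data depth on graphs. Taupin and Chazal \cite{TC} obtain a Wasserstein stable path metric by replacing the density with a nonlocal quantity. All of these works start from a definition and derive its properties. We know of no earlier converse to the results of \cite{MM}.

The closest precedents are in image processing. Alvarez, Guichard, Lions and Morel \cite{AGLM} derived parabolic equations from axioms on a semigroup; see also \cite{biton}. Caselles, Morel and Sbert \cite{CMS} derived degenerate elliptic equations from axioms on an interpolation operator, one of which is a form of locality. These theories assume a comparison principle and a regularity axiom describing the action of the operator on smooth data, and they allow arbitrary data to be prescribed. Here no regularity axiom is available and the boundary data are always zero, so every barrier must itself be the depth of a distribution.

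We borrow several standard ideas. The use of maxima over growing balls and of blow-up limits follows the theory of comparison with cones \cite{CEG}. We use Moser's method \cite{moser} to deform one density into another, and minimal sets from topological dynamics to deal with blow-up limits that need not be unique. The proof of Theorem \ref{thm:affine} approximates volume preserving flows by shears, an idea familiar from complex analysis \cite{andersen} and from splitting methods \cite{HLW}.

\section{Properties of local and robust depths}
\label{sec:prop}

We first check the easy half of Theorem \ref{thm:main}. The argument is that of \cite{MM}, with the Jacobian of $\Phi$ taken into account.

\begin{proposition}\label{prop:easy}
Every $\phi$-eikonal depth is local and isometrically robust.
\end{proposition}

\begin{proof}
For $x\in U$, stopping curves when they first leave $U$ shows that $D_{eik}(x,F)$ is the infimum of $D_{eik}(y,F)+\int_\gamma\phi(\rho)\,ds$ over curves $\gamma$ running inside $U$ from $x$ to a point $y\in\partial U$. This gives locality. The density of $\Phi_\sharp F$ at $\Phi(x)$ is $\rho(x)/|\det D\Phi(x)|$, and $\Phi$ changes arc length by a factor in $[1-\e,1+\e]$. Since $\log\phi$ is uniformly continuous on compact subsets of $(0,\infty)$, the costs of $\gamma$ and $\Phi(\gamma)$ have ratio uniformly close to one.
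\end{proof}

From now until the end of Section \ref{sec:ident}, we assume that $d\ge2$ and that $D$ is a local and isometrically robust depth on $\cP$.

\subsection{Main properties}

By a \emph{piece} we mean a pair $(\Omega,\rho)$ as in the definition of $\cP$, but with total mass at most one. We complete it to a member of $\cP$ by placing any missing mass on a set disjoint from $\overline\Omega$, for instance on a distant ball with density one. Let $u_{\Omega,\rho}$ be the resulting depth on $\overline\Omega$. Locality with $U=\Omega$ shows that it does not depend on the completion. Hence Definitions \ref{def:local} and \ref{def:robust} hold for pieces.

\begin{proposition}\label{prop:max}
Let $u,\tilde u$ be the depths of two pieces whose densities agree on an open set $U\subset\Omega\cap\tilde\Omega$. Then the maximum and minimum of $u-\tilde u$ over $\overline U$ are attained on $\partial U$. In particular, if $\tilde\Omega\subset\Omega$ is a smooth open set and $u=u_{\Omega,\rho}$, then
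\begin{equation}\label{eq:trim}
\min_{\partial\tilde\Omega}u\ \le\ u-u_{\tilde\Omega,\rho}\ \le\ \max_{\partial\tilde\Omega}u\qquad\text{on }\tilde\Omega,
\end{equation}
and so $u_{\tilde\Omega,\rho}\le u_{\Omega,\rho}$.
\end{proposition}

\begin{proof}
Suppose that $\max_{\partial U}(u-\tilde u)<c<\max_{\overline U}(u-\tilde u)$. Then $\{x\in U:u-\tilde u>c\}$ is a nonempty open set on whose boundary $u-\tilde u=c$, which contradicts locality. The minimum is treated in the same way.
\end{proof}

Next we pass from small deformations to large ones.

\begin{proposition}\label{prop:flow}
For each $M$ there is a nondecreasing function $\omega_M:[0,\infty)\to[0,\infty)$, tending to zero at zero, with the following property. Let $\Phi$ be a flow map of a smooth vector field $v_s$ with $\int\|Dv_s\|_\infty\,ds\le\tau$. If $u$ is the depth of a piece with $M^{-1}\le\rho\le M$, and $\tilde u$ is the depth of its push-forward by $\Phi$, then
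\[
|\log\tilde u\circ\Phi-\log u|\le\omega_M(\tau)\qquad\text{on }\Omega .
\]
\end{proposition}

\begin{proof}
By Gronwall's inequality $\|D\Phi-I\|_\infty\le e^\tau-1$, which settles the claim for small $\tau$. In general, the densities along the flow lie between $e^{-d\tau}M^{-1}$ and $e^{d\tau}M$. We may therefore split the time interval into a number of parts depending only on $M$ and $\tau$, and apply Definition \ref{def:robust} with $\eta=1$ on each.
\end{proof}

We will need flows which preserve volume and act only in a small ball. Let $a$ be a smooth function independent of $x_i$. Choose $k\ne i$, and let $\mathsf a$ be the primitive of $a$ in $x_k$ which vanishes at $x_k=0$. Let $\chi$ be a standard cutoff function, equal to one on $B(0,r)$ and supported in $B(0,2r)$. The field
\begin{equation}\label{eq:cutoff}
v=\partial_k(\chi\mathsf a)\,e_i-\partial_i(\chi\mathsf a)\,e_k
=\chi a\,e_i+\mathsf a\,(\partial_k\chi\,e_i-\partial_i\chi\,e_k)
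\end{equation}
is divergence free, is supported in $B(0,2r)$, and equals $a\,e_i$ on $B(0,r)$. If $|a|\le3\kappa r$ and $|\nabla a|\le\kappa$ on $B(0,2r)$, then $\|Dv\|_\infty\le C_d\kappa$, where $C_d\ge1$ depends only on $d$. We call $v$ the \emph{localization} of $a\,e_i$.

\begin{proposition}\label{prop:harnack}
Let $u$ be the depth of a piece with $M^{-1}\le\rho\le M$, and suppose that $\rho$ is constant on a ball $B(x,2r)\subset\Omega$. Then
\begin{equation}\label{eq:harnack}
|\log u(y)-\log u(x)|\le\omega_M(C_d|x-y|/r)\qquad\text{for }y\in B(x,r).
\end{equation}
\end{proposition}

\begin{proof}
Localize the constant field $y-x$ around $x$. Its time one flow preserves the piece and moves $x$ to $y$, so Proposition \ref{prop:flow} applies.
\end{proof}

\subsection{Balls and annuli}

By invariance under rigid motions, the depth of a radially symmetric piece is radial. This gives us two families of barriers.

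\begin{proposition}\label{prop:ball}
Let $\lambda>0$, and define $R$ by $\lambda|B(0,R)|=1$. There is a continuous, concave, strictly decreasing function $g$ on $[0,R]$ such that
\[
u_{B(0,r),\lambda}(x)=g(|x|)-g(r)\qquad\text{for }0<r\le R.
\]
In particular, for $0<r<R$ the \emph{boundary slope} $-g'(r-)$ is finite and positive.
\end{proposition}

\begin{proof}
Let $g(|x|)=u_{B(0,R),\lambda}(x)$. The formula follows from \eqref{eq:trim}, and positivity of the depth shows that $g$ is strictly decreasing. Place a ball of radius $r$ inside a ball of radius $r+s\le R$ so that they are tangent, where $0<s\le r$. Comparing their depths at distance $s$ from the point of tangency, along the common diameter, gives $g(r-s)-g(r)\le g(r)-g(r+s)$. Hence $g$ is concave.
\end{proof}

An \emph{annulus with hole} $H=B(z,r)$ is a set $B(z,R)\setminus\overline H$ with $0<r<R$.

\begin{proposition}\label{prop:annulus}
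Let $(A,\sigma)$ be a piece of mass $m<1$, where $A$ is an annulus with hole $H$. Then there is a constant $C$, depending on the piece, such that $u_{A,\sigma}\le C\dist(\cdot,H)$.
\end{proposition}

\begin{proof}
Let $g(|x|)$ be the depth of the uniform distribution on $\{1<|x|<2\}$. By \eqref{eq:trim} and positivity, $g(s)>\min(g(r),g(t))$ whenever $r<s<t$. Hence $g$ increases up to its maximum, and is differentiable almost everywhere near $1$.

Choose $r_1$ close to $2$, and then a point of differentiability $r_0$ close to $1$, so that $g(r_0)<g(r_1)$ and $A_0=\{r_0<|x|<r_1\}$ has mass greater than $m$. Then $g\ge g(r_0)$ on $[r_0,r_1]$. Decrease $r_1$ until the mass is exactly $m$. By \eqref{eq:trim}, the depth of the uniform piece on $A_0$ is at most $g(|x|)-g(r_0)\le C(|x|-r_0)$.

A radial flow followed by a translation carries this piece to a piece $(A,\sigma_0)$, taking inner sphere to inner sphere. Following \cite{moser}, solve $\Delta w=\sigma_0-\sigma$ in $A$ with zero Neumann data, and extend $v_s=\nabla w/((1-s)\sigma_0+s\sigma)$ to a smooth compactly supported field. Its flow over $0\le s\le1$ preserves $A$ and each boundary sphere, and carries $\sigma_0$ to $\sigma$. These maps are bi-Lipschitz, and by Proposition \ref{prop:flow} they change the depth by a bounded factor.
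\end{proof}

\section{Isometric robustness at corners}
\label{sec:corner}

For the depth in Example \ref{ex:poisson}, the slope at the boundary is influenced by distant mass. The next proposition shows that for an isometrically robust depth distant mass cannot raise the slope.

\begin{proposition}\label{prop:corner}
Let $b_0$ be any of the boundary slopes in Proposition \ref{prop:ball} for the density $\lambda$. Let $A$ be an annulus with hole $H$, and let $\sigma$ be a smooth positive function on $\R^d$ with $\int\sigma<1$ and $\sigma=\lambda$ on a neighborhood of $\overline H$. Then
\begin{equation}\label{eq:corner}
\liminf_{s\downarrow0}\ \frac1s\max\big\{u_{A,\sigma}(x):x\in\overline A,\ \dist(x,H)\le s\big\}\le b_0 .
\end{equation}
\end{proposition}

The idea is as follows. We bend the ball into a reentrant corner, where its depth is touched from below by a plane of slope close to $b_0$. We bend the annulus into a convex corner. If its depth were steeper than $b_0$, we could sharpen that corner until the depth is touched from above by a plane of exactly the same slope. After a rigid motion the two planes coincide and the two contact sets cross, which violates the maximum principle.

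\begin{proof}
Suppose that \eqref{eq:corner} fails. Then there is $b>b_0$ such that the maximum in \eqref{eq:corner} is at least $bs$ for all small $s$. Choose $M$ with $M^{-1}\le\sigma\le M$ on $\overline A$, and write $\omega=\omega_M$. Fix $0<\e\le1/6$ so small that, with $\delta=\omega(C_d\e)$,
\begin{equation}\label{eq:eps}
\sqrt{1+\e^2}\,e^{2\delta}b_0<b .
\end{equation}
We write $x=(x',x_d)$ and $h_\eta(x')=\e\sqrt{|x'|^2+\eta^2}$. The \emph{dilations} of a function $V$ on a cone are the functions $s^{-1}V(s\,\cdot)$ with $s>0$. All limits of functions are locally uniform.

\medskip
\noindent\emph{Step 1: a reentrant corner.}
Place the ball with boundary slope $b_0$ so that $0$ is a boundary point with inner normal $e_d$. Its depth is $b_0x_d+o(|x|)$. Push it forward by the volume preserving shear $x\mapsto x-h_\eta(x')e_d$, and let $v^\eta$ be the depth of the resulting piece, which has density $\lambda$. Let $\mathcal X$ be the set of all limits
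\begin{equation}\label{eq:V}
V(x)=\lim_{j\to\infty}r_j^{-1}v^{\eta_j}(r_jx)\quad\text{on }\Lambda=\{x_d>-\e|x'|\},\qquad\text{where }r_j\to0,\ \ 0<\eta_j=o(r_j).
\end{equation}
By Propositions \ref{prop:flow} and \ref{prop:harnack} and the Arzel\`a--Ascoli theorem, such limits exist, obey \eqref{eq:harnack}, and satisfy
\begin{equation}\label{eq:Vbound}
e^{-\delta}b_0(x_d+\e|x'|)\le V(x)\le e^{\delta}b_0(x_d+\e|x'|).
\end{equation}
The set $\mathcal X$ is closed by a diagonal argument, hence compact, and it is invariant under dilations. By Zorn's lemma it has a minimal nonempty closed invariant subset $\cM$. Thus a dilation invariant property which is either open or closed holds throughout $\cM$ as soon as it holds for one element.

For $p$ in the open cone $\{|p'|<\e p_d\}$, let
\[
f(p)=\sup_{x\in\Lambda}\frac{p\cdot x}{V(x)} .
\]
This function is convex and positively homogeneous, and it is finite by \eqref{eq:Vbound}. It is the same for all $V\in\cM$, since each condition $f(p)\le c$ is closed and invariant. Fix a unit vector $p$ at which $f$ is differentiable, and put $\beta=1/f(p)$. Testing with $x=e_d$ and using \eqref{eq:eps} gives
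\begin{equation}\label{eq:beta}
\beta\le\sqrt{1+\e^2}\,e^\delta b_0<e^{-\delta}b .
\end{equation}
Every $V\in\cM$ satisfies $V(x)\ge\beta\,p\cdot x$. At a point of equality, $x/V(x)$ is a subgradient of $f$ at $p$ and so equals $\nabla f(p)$. Hence equality can occur only on the ray in the direction
\[
\xi=\nabla f(p)/|\nabla f(p)|,\qquad\text{and}\qquad p\cdot\xi=f(p)/|\nabla f(p)|>0 .
\]
We claim that one of the following holds.
\begin{enumerate}[(I)]
\item For every $V\in\cM$, equality holds on the whole ray.
\item For every $V\in\cM$ there are open sets $U$ of arbitrarily small diameter, with $\overline U\subset\Lambda$, such that
\begin{equation}\label{eq:trap}
\min_{\overline U}\,(V-\beta\,p\cdot x)<\min_{\partial U}\,(V-\beta\,p\cdot x).
\end{equation}
\end{enumerate}
Indeed, the unit vectors with $p\cdot x\ge0$ form a compact subset of $\Lambda$. Dilating along a maximizing sequence for $f(p)$, we obtain $V\in\cM$ with equality at $\xi$. If equality holds at $s\xi$ for all $s\le1$, or for all $s\ge1$, then a limit of dilations has equality on the whole ray. This property is closed and invariant, so (I) holds.

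Otherwise there are $s_0<1<s_1$ with strict inequality at $s_0\xi$ and $s_1\xi$. A thin cylinder with axis $[s_0\xi,s_1\xi]$ then satisfies \eqref{eq:trap}. Let $O_t$ be the set of $V\in\cM$ for which \eqref{eq:trap} holds with some $U$ of diameter less than $t$. These sets are open and increase with $t$. Their union is nonempty and invariant, so it is $\cM$, and by compactness $O_{t}=\cM$ for some $t$. Dilating shows that $O_t=\cM$ for every $t$, which is (II).

We now fix $V\in\cM$ and sequences $r_j,\eta_j$ which realize it in \eqref{eq:V}.

\medskip
\noindent\emph{Step 2: a family of convex corners at the same scales.}
By assumption there are points $y_j$ with $\dist(y_j,H)=\tau_jr_j\le r_j$ and $u_{A,\sigma}(y_j)\ge br_j$. By Proposition \ref{prop:annulus} the $\tau_j$ are bounded away from zero. Along a subsequence $\tau_j\to\tau\in(0,1]$, and the directions of the $y_j$, seen from the center of $H$, converge.

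Consider a rotation field about that center, multiplied by a radial cutoff function which equals one near $\overline H$ and is supported where $\sigma=\lambda$. Its flow preserves the piece $(A,\sigma)$. Using such flows with angles tending to zero, we move all the $y_j$ onto the limiting ray, and by Proposition \ref{prop:flow} their depths change by a factor $1+o(1)$. We may therefore choose coordinates in which $0\in\partial H$, the normal pointing into $A$ at $0$ is $e_d$, and
\begin{equation}\label{eq:steep}
u_{A,\sigma}(\tau_jr_je_d)\ge(b-o(1))\,r_j .
\end{equation}

Let $T_j$ be the time one flow of the localization \eqref{eq:cutoff} of $h_{\eta_j}(x')e_d$ to a fixed ball around $0$ on which $\sigma=\lambda$. For large $j$ these maps are uniformly bi-Lipschitz and change the logarithm of the depth by at most $\delta$. They equal $x\mapsto x+h_{\eta_j}(x')e_d$ on a fixed neighborhood of $0$. Near $0$ the annulus lies in $\{x_d>-\e|x'|\}$. Hence there is $a>0$, independent of $j$, such that $\sigma=\lambda$ on $B(0,3a)$ and
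\[
T_j(A)\cap B(0,3a)\subset\{x_d>0\}.
\]
Let $S_\theta$, $\theta\ge0$, be the flow of the localization of $x_de_1$ to $B(0,3a)$, with $k=d$ in \eqref{eq:cutoff}. This field vanishes on $\{x_d=0\}$, so its flow preserves the upper half of the ball. For bounded $\theta$ the flow agrees near $0$ with the linear shear $L_\theta x=x+\theta x_de_1$.

Both flows preserve volume and act only where $\sigma=\lambda$. They therefore carry $(A,\sigma)$ to the piece $(A_{j,\theta},\sigma)$, where $A_{j,\theta}=S_\theta T_j(A)$. All of the sets $A_{j,\theta}$ lie in a single annulus $A^*$ with hole $H^*=B(-ae_d,a)$. By Propositions \ref{prop:max} and \ref{prop:annulus},
\begin{equation}\label{eq:dominate}
u_{A_{j,\theta},\sigma}\le u_{A^*,\sigma}\le C_0\dist(\cdot,H^*),
\end{equation}
where $C_0$ is independent of $j$ and of $\theta$. Put $\Theta=1/\e+2C_0/\beta$ and $\Gamma_\theta=L_\theta\{x_d>\e|x'|\}$.

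By \eqref{eq:steep}, \eqref{eq:dominate} and Propositions \ref{prop:flow} and \ref{prop:harnack}, the functions $(\theta,x)\mapsto\log\big(r_j^{-1}u_{A_{j,\theta},\sigma}(r_jL_\theta x)\big)$ are bounded and equicontinuous on each compact subset of $[0,\Theta]\times\Gamma_0$, once $j$ is large. Along a subsequence we obtain positive limits
\[
W_\theta(x)=\lim_{j\to\infty}r_j^{-1}u_{A_{j,\theta},\sigma}(r_jx),\qquad x\in\Gamma_\theta,\quad 0\le\theta\le\Theta .
\]
They obey \eqref{eq:harnack} and have the following properties.
\begin{enumerate}[(a)]
\item $W_0(\tau e_d)\ge e^{-\delta}b$, by \eqref{eq:steep}.
\item $W_\theta(x)\le C_0x_d$, by \eqref{eq:dominate}.
\item $W_\theta(L_\theta x)\le C(x_d-\e|x'|)$ on $\Gamma_0$, by Propositions \ref{prop:flow} and \ref{prop:annulus}.
\item $|\log W_\theta(L_\theta x)-\log W_{\tilde\theta}(L_{\tilde\theta}x)|\le\omega(C_d|\theta-\tilde\theta|)$ on $\Gamma_0$, by Proposition \ref{prop:flow}.
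\item Let $\mathcal R$ be a rigid motion, possibly reversing orientation, and let $U$ be a bounded open set with $\overline U\subset\Gamma_\theta\cap\mathcal R^{-1}\Lambda$. Then the maximum of $W_\theta-V\circ\mathcal R$ over $\overline U$ is attained on $\partial U$.
\end{enumerate}
For (e), note that $W_\theta$ and $V\circ\mathcal R$ are limits at the same scales $r_j$ of depths of pieces whose densities equal $\lambda$ on $r_jU$. So Proposition \ref{prop:max} applies, and its conclusion passes to the limit.

\medskip
\noindent\emph{Step 3: matching the slopes.}
Let $N_\theta$ be the open convex cone of vectors $n$ with $n\cdot x>0$ on $\overline{\Gamma_\theta}\setminus\{0\}$, and define
\[
f_\theta(n)=\inf_{x\in\Gamma_\theta}\frac{n\cdot x}{W_\theta(x)}=\inf_{x\in\Gamma_0}\frac{n\cdot L_\theta x}{W_\theta(L_\theta x)},\qquad n\in N_\theta .
\]
This function is concave and positively homogeneous in $n$, and it is positive by (b). It is also jointly continuous on the relatively open set $\{(\theta,n):n\in N_\theta\}$. Indeed, under a small change of $(\theta,n)$, the numerator and, by (d), the denominator of the last fraction change by factors close to one, uniformly in $x$.

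Let $J$ be the set of $\theta\in[0,\Theta]$ for which $f_\theta(m)>1/\beta$ for some unit vector $m\in N_\theta$. This set is relatively open. By (a) and \eqref{eq:beta}, every unit $n\in N_0$ has $f_0(n)\le e^\delta/b<1/\beta$, so $0\notin J$. On $\Gamma_\Theta$ we have $x_1\ge(\Theta-1/\e)x_d$. Hence $e_1\in N_\Theta$, and (b) gives $f_\Theta(e_1)\ge2/\beta$, so $\Theta\in J$.

It follows that $\theta^*=\inf J$ is not in $J$, that is, $f_{\theta^*}(n)\le|n|/\beta$ on $N_{\theta^*}$. Since $d\ge2$, a concave function cannot equal $|n|/\beta$ on an open set. The inequality is therefore strict at some unit vector, and it remains strict there for $\theta$ near $\theta^*$. Fix such a $\theta$ which belongs to $J$. The unit vectors of $N_\theta$ form a connected set, so among them there are $n$ and $m$ with $f_\theta(n)=1/\beta<f_\theta(m)$. Thus, for some $0<\kappa<1$,
\begin{equation}\label{eq:planes}
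W_\theta(x)\le\beta\,n\cdot x\qquad\text{and}\qquad W_\theta(x)\le\kappa\beta\,m\cdot x\qquad\text{on }\Gamma_\theta .
\end{equation}

By (c), the directions of a minimizing sequence for $f_\theta(n)$ stay in a compact subset of $\Gamma_\theta$. Dilate $W_\theta$ and $V$ simultaneously along this sequence, and use \eqref{eq:harnack} to pass to a limit. We obtain a new pair, still denoted $W_\theta$ and $V$, with $V\in\cM$. It satisfies (c), (e) and \eqref{eq:planes}, and the contact set
\[
Z=\{x\in\Gamma_\theta:W_\theta(x)=\beta\,n\cdot x\}
\]
now contains a point $x^*$.

\medskip
\noindent\emph{Step 4: crossing the contact sets.}
Let $\nu=n-\kappa m$. Then $\nu\cdot n>0$, while $\nu\cdot x\le0$ on $Z$ by \eqref{eq:planes}. Choose an orthogonal matrix $Q$ with $Qp=n$, and write $Q\xi=(p\cdot\xi)n+w$ with $w\perp n$. Composing $Q$, if necessary, with the map which fixes $n$ and negates $n^\perp$, we may assume $\nu\cdot w\ge0$. Then
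\[
n\cdot Q\xi>0\qquad\text{and}\qquad\nu\cdot Q\xi>0 .
\]
Let $\Sigma$ be the intersection of $Z$ with the line $x^*+\R Q\xi$. It is bounded, because $n\cdot x>0$ and $\nu\cdot x\le0$ on $Z$. The same two inequalities at $x^*$ show that the line misses the origin. By (c), the origin is the only point of $\partial\Gamma_\theta$ at which $Z$ can accumulate. Hence $\Sigma$ is a nonempty compact subset of $\Gamma_\theta$.

Suppose that (I) holds. Choose $z$ on the line so that $\Sigma$ lies in the open ray $z+(0,\infty)Q\xi$, and set
\[
\tilde V(x)=V(Q^T(x-z))+\beta\,n\cdot z .
\]
Then $\tilde V\ge\beta\,n\cdot x$, with equality exactly on that ray. Therefore $W_\theta-\tilde V\le0$, with equality exactly on $\Sigma$. A small neighborhood of $\Sigma$ violates (e).

Suppose that (II) holds. Take $U$ as in \eqref{eq:trap}, and let $y\in U$ be a point where the minimum is attained. If $U$ is small enough, then $\tilde U=x^*+Q(U-y)$ has its closure in $\Gamma_\theta$. Set $\tilde V(x)=V(y+Q^T(x-x^*))$ and write
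\[
W_\theta-\tilde V=(W_\theta-\beta\,n\cdot x)-(\tilde V-\beta\,n\cdot x).
\]
The first bracket is maximal at $x^*$, and the second is strictly smaller at $x^*$ than anywhere on $\partial\tilde U$. This again violates (e), and the proof is complete.
\end{proof}

\section{Identification of the depth}
\label{sec:ident}

\subsection{Constant densities}

\begin{proposition}\label{prop:const}
There is a continuous function $\phi:(0,\infty)\to(0,\infty)$ with the following properties.
\begin{enumerate}[(1)]
\item $u_{B(0,r),\lambda}(x)=\phi(\lambda)(r-|x|)$ whenever $\lambda|B(0,r)|\le1$.
\item Let $(\Omega,\rho)$ be a piece and $B$ an open ball with $\rho=\lambda$ on $\Omega\cap B$. Then $u_{\Omega,\rho}$, extended by zero, is $\phi(\lambda)$-Lipschitz on $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first prove (2) with any boundary slope $b_0$ from Proposition \ref{prop:ball} in place of $\phi(\lambda)$. Let $u=u_{\Omega,\rho}$, let $\overline{B(y,r_0)}\subset\Omega\cap B$, and let $\mu(r)$ be the maximum of $u$ over $\overline{B(y,r)}$.

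Fix $0<r<r_0$ and put $t=\mu(r)>0$. The set $E=\{u\ge t\}\cup\overline{B(y,r_0)}$ is compact in $\Omega$, so its mass is less than one. Choose a smooth positive $\sigma$ on $\R^d$ with $\sigma=\rho$ on $E$ and $\int\sigma<1$. Let $A$ be an annulus with hole $B(y,r)$, large enough to contain $U=\{u>t\}$. On $\partial U$ we have $u-u_{A,\sigma}\le t$. By Proposition \ref{prop:max} the same holds in $U$, and hence on all of $A\cap\Omega$. Proposition \ref{prop:corner} now gives
\[
\liminf_{s\downarrow0}\frac{\mu(r+s)-\mu(r)}{s}\le b_0 .
\]
A continuous function whose lower right Dini derivative is everywhere at most $b_0$ grows at rate at most $b_0$. Hence $\mu(r)\le u(y)+b_0r$. Since $y$ was arbitrary, $u$ is locally $b_0$-Lipschitz in $\Omega\cap B$. Its extension by zero is continuous, so it is $b_0$-Lipschitz on $B$.

Apply this to the uniform ball of mass one and density $\lambda$. Its profile $g$ is Lipschitz with constant $-g'(r-)$ for every $0<r<R$. These slopes are therefore all equal, and we call their common value $\phi(\lambda)$. This proves (1) and (2). Finally, dilating the ball by a factor $a$ changes the depth at its center from $\phi(\lambda)R$ to $\phi(a^{-d}\lambda)aR$. Letting $a\to1$ in Definition \ref{def:robust} shows that $\phi$ is continuous.
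\end{proof}

\subsection{General densities}

\begin{proof}[Proof of Theorem \ref{thm:main}]
One implication is Proposition \ref{prop:easy}, and $\phi$ is determined by the depths of uniform balls. For the other implication, let $\phi$ be as in Proposition \ref{prop:const}, let $F\in\cP$, and write $u=D(\cdot,F)$.

We begin by making the density constant near a given point. Take that point as the origin, put $\lambda=\rho(0)$, and let $\overline{B(0,2r)}\subset\Omega$. With $\chi$ as in \eqref{eq:cutoff}, define
\[
\Psi(x)=x+\chi(x)\left(\int_0^{x_d}\Big(\frac{\rho(x',s)}{\lambda}-1\Big)\,ds\right)e_d .
\]
Then $\Psi(0)=0$ and $\|D\Psi-I\|_\infty\le Cr$, where $C$ depends only on $F$, so $\Psi$ is a diffeomorphism for small $r$. On $B(0,r)$ we have $\det D\Psi=\rho/\lambda$. Hence $\Psi_\sharp F$ has density $\lambda$ on $\Psi(B(0,r))$, a set which contains $B(0,(1-Cr)r)$. By robustness, $\Psi$ changes the logarithm of the depth of any piece $(\tilde\Omega,\rho)$ with $\tilde\Omega\subset\Omega$ by at most some $\zeta(r)$. Here $\zeta(r)\to0$ as $r\to0$, and $\zeta$ depends only on $F$.

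\emph{Upper bound.} Put $t=u(0)$. For $\eta>0$ choose a smooth open set $\tilde\Omega$, possibly empty, with $\{u\ge t+\eta\}\subset\tilde\Omega\subset\{u>t\}$. Extend all depths by zero. Then \eqref{eq:trim} gives $u\le t+\eta+u_{\tilde\Omega,\rho}$. The depth of the push-forward of $(\tilde\Omega,\rho)$ by $\Psi$ vanishes at $0$, and by Proposition \ref{prop:const} it is $\phi(\lambda)$-Lipschitz on $B(0,(1-Cr)r)$. Thus
\[
u(x)\le t+\eta+e^{\zeta(r)}\phi(\lambda)(1+Cr)|x|
\]
on a neighborhood of $0$ which does not depend on $\eta$. We let $\eta\to0$, then $x\to0$, and then $r\to0$. As the origin was arbitrary, this shows that
\[
\limsup_{x\to y}\frac{u(x)-u(y)}{|x-y|}\le\phi(\rho(y))\qquad\text{for every }y\in\Omega .
\]
Along a curve in $\Omega$ parametrized by arc length, the upper Dini derivative of the continuous function $u$ is therefore at most $\phi(\rho)$. Integrating from the boundary gives $u\le D_{eik}(\cdot,F)$.

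\emph{Lower bound.} By Propositions \ref{prop:max} and \ref{prop:const},
\[
u_{B(0,r),\rho}(0)\ge e^{-\zeta(r)}u_{\Psi(B(0,r)),\lambda}(0)\ge e^{-\zeta(r)}(1-Cr)\,\phi(\lambda)\,r .
\]
Fix $\eta>0$. Combining this with \eqref{eq:trim}, we find that for small $r$ and all $y$ with $u(y)\ge\eta$,
\[
u(y)\ge\min_{\partial B(y,r)}u+e^{-\zeta(r)}(1-Cr)\,\phi(\rho(y))\,r .
\]
Start at any $x\in\Omega$, and repeatedly step to a minimizer of $u$ on the sphere of radius $r$ around the current point. The value of $u$ drops by at least a fixed amount at each step, so we reach $\{u<\eta\}$ after finitely many steps. Since $\phi(\rho)$ is positive and uniformly continuous on $\overline\Omega$, the polygonal path so obtained has cost at most $(1+o(1))u(x)$ as $r\to0$. Consequently
\[
D_{eik}(x,F)\le u(x)+\max_{\{u\le\eta\}}D_{eik}(\cdot,F).
\]
As $\eta\to0$ the compact sets $\{u\le\eta\}\subset\overline\Omega$ decrease to $\partial\Omega$, so the last term tends to zero.
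\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:named}]
The uniform distribution with density $\lambda$ on a ball has depth $\phi(\lambda)R$ at the center, where $R$ is a fixed multiple of $\lambda^{-1/d}$. Invariance under dilations therefore forces $\phi(\lambda)=c\lambda^{1/d}$. The identity in (2), applied to the same distribution, forces $\phi(p\lambda)=p\phi(\lambda)$ for all $\lambda>0$ and $0<p<1$, so $\phi(\lambda)=c\lambda$. Both converses follow directly from Definition \ref{def:depth}.
\end{proof}

\subsection{Extension to unbounded supports}

No further robustness assumption is needed for densities supported on all of $\R^d$.

\begin{corollary}\label{cor:unbounded}
Let $d\ge2$, let $D$ be a local and isometrically robust depth on $\cP$, and let $\phi$ be as in Theorem \ref{thm:main}. Let $F$ have a smooth positive density $\rho$ on $\R^d$. Suppose that $F$ is assigned a continuous function $u=D(\cdot,F)\ge0$ which tends to zero at infinity, and that Definition \ref{def:local} holds for $F$ and every $\tilde F\in\cP$. Then $u(x)$ is the infimum of $\int_\gamma\phi(\rho)\,ds$ over all curves from $x$ to infinity.
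\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $u_R(x)=u_{B(0,R),\rho}(x)$ is the least cost of reaching $\partial B(0,R)$ from $x$. The proof of \eqref{eq:trim} gives $0\le u-u_R\le\max_{\partial B(0,R)}u$. Hence $u_R\to u$, and every curve from $x$ to infinity costs at least $u(x)$.

Given $\eta>0$, choose radii $|x|<R_1<R_2<\cdots$ tending to infinity with $\sum_j\max_{\partial B(0,R_j)}u<\eta$. Follow a cheapest curve from $x$ to the first sphere, from there to the second, and so on. The total cost is at most $u(x)+\eta$. This curve is unbounded, and it tends to infinity because it can cross any fixed annulus only finitely often.
\end{proof}

\section{Affine invariance}
\label{sec:affine}

The obstruction to affine invariance is that every nonlinear shear with bounded gradient becomes an approximate isometry after a change of units.

\begin{proof}[Proof of Theorem \ref{thm:affine}]
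In any orthonormal coordinates, let $\Phi(x)=x+h(x')e_d$, where $h$ is smooth with bounded gradient. Let $A_s=\mathrm{diag}(s,\dots,s,s^{1-d})$. The conjugate $\Phi_s=A_s\Phi A_s^{-1}$ is the map $x\mapsto x+s^{1-d}h(x'/s)e_d$, so $\|D\Phi_s-I\|_\infty\to0$ as $s\to\infty$. By affine invariance and \eqref{eq:additive},
\[
D(\Phi(x),\Phi_\sharp F)-D(x,F)=D\big(\Phi_s(A_sx),(\Phi_s)_\sharp(A_s)_\sharp F\big)-D\big(A_sx,(A_s)_\sharp F\big)\to0 .
\]
The left side does not depend on $s$. Hence $D$ is invariant under all such shears and their compositions.

Now let $v$ be smooth, compactly supported and divergence free, and fix $x$ and $F$. Extend $v$ periodically from a cube containing $x$ and the supports of $v$ and $F$ in its interior. This does not change the action of its time one flow $\Phi$ on $x$ and $F$. Each term of the Fourier series of $v$ has the form $w\cos(k\cdot x)$ or $w\sin(k\cdot x)$ with $w\cdot k=0$, so its flow consists of shears.

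The series converges in $C^2$, so the flows of its partial sums converge to $\Phi$ in $C^1$. By the Lie--Trotter formula, applied on the torus to the flow together with its variational equation, the flow of each partial sum is in turn a $C^1$ limit of compositions of shears. We obtain compositions of shears $\Psi_N$ with $\|D(\Phi\circ\Psi_N^{-1})-I\|_\infty\to0$. Since $D$ is invariant under $\Psi_N$, \eqref{eq:additive} gives $D(\Phi(x),\Phi_\sharp F)=D(x,F)$.

Finally, finitely many flows of the form used in Proposition \ref{prop:harnack} move any point of a connected open set to any other, while fixing the complement of that set. If $F$ has constant density on the set, these flows preserve $F$, so $D(\cdot,F)$ is constant there. The complement of a finite set is connected when $d\ge2$. Moving one point at a time, we can therefore exchange any two of $n$ distinct points and fix the others. This preserves their empirical distribution, so the two points have the same depth.
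\end{proof}

\subsection{Summary: which properties can a depth have?}

We collect the conclusions, all for $d\ge2$.

\begin{itemize}
\item \textbf{Locality and robustness:} Among depths on $\cP$, these two properties characterize the eikonal depths (Theorem \ref{thm:main}). The control formulation, Lipschitz continuity and the selection of the viscosity solution are all consequences of them.
\item \textbf{Independence of the axioms:} The depth in Example \ref{ex:poisson} is local and invariant under rigid motions. The square of an eikonal depth is isometrically robust, and satisfies Definition \ref{def:local} with $c=0$. Neither is an eikonal depth, as one sees on a uniform ball. So neither axiom can be dropped, and the constant in Definition \ref{def:local} is needed.
\item \textbf{Scaling:} Up to a constant factor, the normalized eikonal depth is the only depth on $\cP$ which is local, isometrically robust and invariant under dilations (Corollary \ref{cor:named}).
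\item \textbf{Affine invariance:} An affine invariant depth which satisfies \eqref{eq:additive} cannot distinguish the center of a uniform ball from any other interior point (Theorem \ref{thm:affine}). The lack of isometric robustness found in \cite{MM} for the Tukey depth is thus shared by every affine invariant depth that can.
\end{itemize}

\end{document}
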